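# On the Size of the Search Tree in Differentially Private Inductive Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Lantz, Naughton and Page require a differentially private ILP algorithm to output the exact theory of most of its input. They prove a lower bound for one language, and suggest that the task becomes feasible when the search tree is short and narrow. We ask which languages make the task feasible, and answer this for every finite language. The number of rows that must be discarded is governed by the logarithm of the number of nodes in a search tree, up to a factor logarithmic in its depth. This factor is sharp, including its leading constant. The number of hypotheses does not determine the answer, even together with the depth. As an application, we find the cost of privately computing least general generalizations of function-free atoms, up to a constant factor.

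## 1 Introduction

Clauses learned from personal records can reveal those records. Zeng, Lantz, Naughton and Page [1] therefore studied inductive logic programming (ILP) under differential privacy [2]. Their utility model is unusual. An algorithm may disregard a few rows, but its hypothesis must be valid and complete for the rows that remain. A hypothesis that merely predicts well is not enough.

For conjunctions over $n$ atoms, they show that the privacy parameter must be at least of order $n$ divided by the number of disregarded rows. They conclude that two things might help: a large database, and a search tree that is "short" and "narrow." They support this with experiments.

Is this the right criterion for an arbitrary language? There are reasons for doubt. A search tree reaches the same hypothesis along many paths, and it seems to describe one algorithm rather than the problem.

We show that the criterion is essentially right, and that the repeated visits must be counted. Consider the tree that starts from the theory of one seed row and generalizes it one row at a time. Suppose there are $s$ possible seeds, the largest tree has $N$ nodes, and the deepest has depth $h$. If $t$ out of $m$ rows may be disregarded, then the best privacy parameter, when it is at most one, satisfies

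$$\frac{\ln s}{m}+\frac{\ln N}{(t+1)H_h}\ \lesssim\ \epsilon\ \lesssim\ \frac{\ln s}{m}+\frac{\ln N}{t+1}.$$

Here $H_h=1+\frac12+\dots+\frac1h$, the failure probability is $1/3$, and the hidden constants are absolute. We always have $H_h\le 1+\ln\log_2N$. Thus the whole database pays for choosing a seed, while only the disregarded rows pay for the search.

Both ends of this range are attained. We also exhibit two languages with the same depth and essentially the same number of hypotheses whose costs differ by a factor of $h/2$.

Section 2 gives background, and Section 3 formulates the problem and states the main theorem. Section 4 proves the lower bounds, and Section 5 gives the algorithm. Section 6 examines particular languages. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Inductive Logic Programming

We use the non-monotonic semantics, with each row treated as a separate interpretation [3]. This is the reading used in the proof of Theorem 3 of [1].

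Let $\mathcal L_1$ be the set of possible rows and $\mathcal L_2$ a finite set of clauses, propositional or first-order. We call the pair a *language*. Only the clauses that a row satisfies matter, so we **identify a row with the set of clauses true in it**. Any family of subsets of a finite set arises in this way, by taking unit clauses. A database is a finite multiset of rows.

**Definition 1.** *(Theory): The theory of a nonempty database $D$ is $\mathrm{Th}(D)=\bigcap_{x\in D}x$. A theory is any set of this form.*

A hypothesis is valid and complete for $D$ iff its consequences in $\mathcal L_2$ are exactly $\mathrm{Th}(D)$. A minimal such hypothesis can be fixed in advance for each theory. We therefore regard the output of an ILP algorithm as a subset of $\mathcal L_2$.

### 2.2 Differential Privacy

Two databases are neighbors if one is obtained from the other by adding a row.

**Definition 2.** *($\epsilon$-differential privacy [2]): An algorithm $f$ is $\epsilon$-differentially private iff $\Pr(f(D)\in E)\le e^\epsilon\Pr(f(D')\in E)$ for all neighbors $D,D'$ and all events $E$.*

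After $c$ additions or removals the factor becomes $e^{c\epsilon}$. Privacy parameters add under adaptive composition [2]. We use the following form of the exponential mechanism.

**Theorem 1.** *[4] Give each of finitely many candidates $z$ a fixed weight $W(z)>0$ and a score $q_D(z)$. Suppose that adding a row raises each score by an amount in $[0,1]$. Then sampling $z$ with probability proportional to $W(z)e^{\epsilon q_D(z)}$ is $\epsilon$-differentially private.*

Indeed, adding a row multiplies both the numerator and the normalizing sum by factors in $[1,e^\epsilon]$.

## 3 Problem Formulation

Fix integers $0\le t<m$.

**Definition 3.** *(Usefulness): An output is useful for a database $D$ of $m$ rows iff it equals $\mathrm{Th}(D')$ for some $D'\subseteq D$ with at least $m-t$ rows. An algorithm is $(m,t,\eta)$-approximate iff, on every database of $m$ rows, its output is useful with probability at least $1-\eta$.*

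This is the $(\delta,\eta)$-approximation of [1] on databases of size $m$, with $t=\lfloor(1-\delta)m\rfloor$. Privacy is required on databases of all sizes.

**Definition 4.** *(Search tree): The nodes of the search tree of a seed row $x$ are the sequences*
$$x=T_0\supsetneq T_1\supsetneq\dots\supsetneq T_k\qquad(k\ge0)$$
*in which each $T_i$ is the intersection of $T_{i-1}$ with some row. Such a node has depth $k$, and its parent is obtained by deleting $T_k$.*

We use four parameters of the language:

- $s$ is the number of distinct rows.
- $N$ is the largest number of nodes in a search tree.
- $h$ is the largest depth of a search tree.
- $M$ is the largest number of theories contained in one row.

We assume $s\ge2$, so that $h\ge1$. Note that $M$ counts the hypotheses reachable from a seed, while $N$ counts the ways to reach them.

**Lemma 1.** *Every decreasing chain of theories that starts at a row $x$ is a subsequence of a node of the search tree of $x$.*

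*Proof.* To pass from one member of the chain to the next, intersect with the rows that define the next member, one at a time. Skip any row that changes nothing. ∎

Our main result is Theorem 2.

**Theorem 2.** *Consider any language, and let $0<\eta\le1/3$.*

*(a) An $\epsilon$-differentially private $(m,t,\eta)$-approximate algorithm exists whenever*
$$\epsilon\ge12\left(\frac{\ln s}{m}+\frac{\ln N+h\ln(1/\eta)}{t+1}\right).$$

*(b) If such an algorithm exists and $\epsilon\le1$, then*
$$\epsilon\ge\frac1{212}\left(\frac{\ln s}{m}+\frac{(\ln N)/H_h+h\ln(1/\eta)}{t+1}\right).$$

*(c) If moreover $m\ge2(t+h)$, then $\epsilon\ge\dfrac{\ln M}{368(t+1)}$.*

## 4 Trade-off between Privacy and Utility

Throughout this section, $f$ is $\epsilon$-differentially private and $(m,t,\eta)$-approximate, with $\epsilon\le1$ and $\eta\le1/3$.

### 4.1 A Lower Bound from the Size of the Tree

A single packing argument, such as the one in [1], counts outputs. It cannot give a bound in terms of $N$, which may be far larger than the number of outputs. Instead, we compare each level of the tree with the previous level.

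Fix a seed $x$ and a total order on the rows. Label each step $T_{i-1}\supsetneq T_i$ of a node by the least row $y_i$ with $T_{i-1}\cap y_i=T_i$. We call the resulting word $(y_1,\dots,y_k)$ *canonical*. Canonical words are in bijection with nodes. Their letters are distinct from each other and from $x$.

**Lemma 2.** *Every subsequence of a canonical word is canonical. Consequently $N\ge2^h$.*

*Proof.* Suppose the subsequence retains $y_i$. Let $U$ be the intersection of $x$ with the retained letters before $y_i$, so that $U\supseteq T_{i-1}$.

If $U\cap y_i=U$, then intersecting with $T_{i-1}$ gives $T_i=T_{i-1}$, which is false. If a row $y$ satisfies $U\cap y=U\cap y_i$, then intersecting with $T_{i-1}$ gives $T_{i-1}\cap y=T_i$, so $y$ does not precede $y_i$. Hence $y_i$ still makes a strict step, and it is the least row that makes this step.

Finally, a canonical word of length $h$ has $2^h$ distinct subsequences. ∎

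Let $N_k$ be the number of nodes of depth $k$ in the tree of $x$.

**Lemma 3.** *For every $k\ge1$,*
$$(1-\eta)N_k\le k\,e^{\epsilon\lceil(t+1)/k\rceil}N_{k-1}.$$

*Proof.* Let $c=\lceil(t+1)/k\rceil$, and fix integers $c_1,\dots,c_k\in[0,c]$ with sum $t+1$. For a canonical word $w=(y_1,\dots,y_k)$ with node $T_0,\dots,T_k$, let $D_w$ consist of $c_i$ copies of each $y_i$ and $m-t-1$ copies of $x$. Define the events
$$E(w,i)=\{T: T\cap T_{i-1}=T_i\}.$$

Let $T=\mathrm{Th}(D')$ be useful for $D_w$. Since $D'$ omits at most $t$ rows, it contains a letter of $w$. If $y_i$ is the last letter that it contains, then $T_i\subseteq T\subseteq y_i$, and so $T\in E(w,i)$.

Let $D_{w,i}$ be $D_w$ with the copies of $y_i$ removed. By differential privacy,
$$1-\eta\le e^{\epsilon c}\sum_{i=1}^k\Pr\big(f(D_{w,i})\in E(w,i)\big).$$

Sum this over all $N_k$ words $w$. Group the terms by the pair $(i,u)$, where $u$ is $w$ with its $i$th letter deleted. By Lemma 2, $u$ is canonical, so there are at most $kN_{k-1}$ groups.

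Within a group, both $D_{w,i}$ and $T_{i-1}$ are fixed. Different words in the group have different letters $y_i$. They therefore have different theories $T_i$, because $T_{i-1}$ and $T_i$ determine $y_i$. Hence the events in a group are disjoint, and their probabilities sum to at most one. ∎

**Theorem 3.** $\ \epsilon(t+1)\ge(\ln N)/H_h-3h$.

*Proof.* Take a seed whose tree has $N$ nodes. We have $N_0=1$, and by Lemma 3 every nonempty level $k\ge1$ satisfies
$$\ln N_k\le\ln N_{k-1}+\frac{\epsilon(t+1)}k+1+\ln k+\ln\tfrac32.$$
There are at most $h+1$ levels, so
$$\ln N\le\epsilon(t+1)H_h+h\left(1+\ln\tfrac32\right)+\ln\big((h+1)!\big).$$
The second term is at most $2hH_h$. The third is at most $h\ln(h+1)\le hH_h$. ∎

### 4.2 Lower Bounds from the Depth and the Seeds

The next bound absorbs the term $3h$ in Theorem 3.

**Theorem 4.** $\ h\ln(1/\eta)\le52\,\epsilon(t+1)$.

*Proof.* Take a node $T_0,\dots,T_h$ of maximum depth, with seed $y_0$ and letters $y_1,\dots,y_h$. Define the *index* of an output $T$ as the least $i$ with $T_i\subseteq T$, or $\infty$ if there is none. The theory of a nonempty database of rows $y_i$ has index equal to the largest subscript present.

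Choose disjoint sets $G_1,\dots,G_k\subseteq\{0,\dots,h\}$, each of size $g\ge2$, and let $c,c_1,\dots,c_k$ be as in Lemma 3. For $z\in G_1\times\dots\times G_k$, let $D_z$ consist of $c_j$ copies of each $y_{z_j}$ and $m-t-1$ further copies of $y_0$. Write $P_z(i)$ for the probability that $f(D_z)$ has index $i$. Every useful output has its index in $\{z_1,\dots,z_k\}$, so
$$\sum_jP_z(z_j)\ge1-\eta,\qquad\sum_j\ \sum_{i\in G_j\setminus\{z_j\}}P_z(i)\le\eta.$$

If $z'$ differs from $z$ exactly in coordinate $j$, then $P_z(z_j)\le e^{2\epsilon c}P_{z'}(z_j)$. Summing over all such triples $(z,j,z')$ and dividing by $g^k$ gives
$$(g-1)(1-\eta)\le e^{2\epsilon c}\eta.$$

If $h\ge12$, take $g=13$ and $k=\lfloor(h+1)/13\rfloor\ge h/26$. The left side is at least $8>e^2$, while $2\epsilon c\le2\epsilon(t+1)/k+2$. Hence $2\epsilon(t+1)\ge k\ln(1/\eta)$.

If $h\le11$, take $g=2$ and $k=1$. Then $2\epsilon(t+1)\ge\ln\frac{1-\eta}\eta\ge\frac12\ln(1/\eta)$. The claim follows in both cases. ∎

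*Proof of Theorem 2(b).* The only useful output for $m$ copies of a row $x$ is $x$ itself. Comparing these $s$ databases with the empty database gives $s(1-\eta)\le e^{\epsilon m}$. Since $s\ge2$, it follows that $\ln s\le2.5\,\epsilon m$.

Theorem 4 gives $h\le52\,\epsilon(t+1)$, so Theorem 3 gives $(\ln N)/H_h\le157\,\epsilon(t+1)$. The three terms in (b) therefore sum to at most $(2.5+157+52)\epsilon$. ∎

### 4.3 A Lower Bound from the Number of Hypotheses

The bound of [1] uses the product structure of conjunctions. We now show that a bound of the same form holds in every language, without the factor $H_h$. The idea is to repeat each row in proportion to the information that it carries.

**Theorem 5.** *If $m\ge2(t+h)$, then $\ln M\le4\epsilon t+7h$.*

*Proof.* Let $x$ be a row that contains $M$ theories. For a set $\sigma$ of rows, write $T(\sigma)=\mathrm{Th}(\sigma\cup\{x\})$. Give the $j$th row of the language the weight $2^j$, so that different sets have different total weights. Call $\sigma$ *lightest* if no lighter set has the same value of $T$.

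There are $M$ lightest sets. A lightest set has no redundant row, so it omits $x$ and has at most $h$ elements. Moreover, every subset $\tau$ of a lightest set $\sigma$ is lightest. Otherwise, replacing $\tau$ by a lighter set with the same value of $T$ would make $\sigma$ lighter without changing $T(\sigma)$. Thus $T(\tau)$ determines such a subset $\tau$.

Choose $k$ such that there are $M'\ge M/(h+1)$ lightest sets of size $k$. If $M'=1$, the claim is immediate. Otherwise let $y=(y_1,\dots,y_k)$ be a uniformly random one, listed in increasing order, and put
$$a_i(y)=-\ln\Pr(y_i\mid y_1,\dots,y_{i-1}).$$
These numbers are nonnegative and sum to $\ln M'$. Let $d=2(t+h)$. Let $D_y$ contain $\lfloor d\,a_i(y)/\ln M'\rfloor$ copies of each $y_i$, padded with copies of $x$ to size $m$.

Suppose $T=\mathrm{Th}(D')$ is useful for $D_y$, and let $S=\{i:y_i\in D'\}$. At most $t$ rows are omitted, so $\sum_{i\notin S}d\,a_i(y)/\ln M'\le t+k\le d/2$. Therefore
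$$\sum_{i\in S}a_i(y)\ge\tfrac12\ln M',\qquad x\cap T=T(\{y_i:i\in S\}).\tag{1}$$

Now fix $T$ and $S$. The second condition in (1) forces the subtuple $y_S$ to take at most one value $z$. By the first condition, the probability that $y$ satisfies (1) is at most
$$\frac1{\sqrt{M'}}\sum_{y:\,y_S=z}\ \prod_{i\notin S}\Pr(y_i\mid y_1,\dots,y_{i-1})\le\frac1{\sqrt{M'}}.$$
The last step sums out the free coordinates from last to first. Hence a fixed output is useful for $D_y$ with probability at most $2^h/\sqrt{M'}$.

Every $D_y$ is obtained by adding $d$ rows to the database of $m-d$ copies of $x$. By differential privacy, $2/3\le e^{\epsilon d}2^h/\sqrt{M'}$. Thus
$$\ln M\le4\epsilon(t+h)+2h\ln2+\ln(h+1)+2\ln\tfrac32\le4\epsilon t+7h.\qquad∎$$

Theorem 2(c) follows, since $h\le52\,\epsilon(t+1)$.

## 5 Differentially Private ILP Algorithm

### 5.1 The Algorithm

Let $\mathrm{cov}(T)$ be the number of rows of $D$ that contain $T$. A naïve algorithm would apply Theorem 1 to this score with equal weights. It can fail because coverage does not reward completeness: weakening a theory never lowers its score. We therefore make each theory heavier than all of its weakenings together.

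---
**Algorithm 1** Diff. Private Theory Selection

**Input:** database $D$; privacy parameter $\epsilon$; failure probability $\eta$
**Output:** a theory

1. Set $\lambda=3/\eta$.
2. For each theory $T$ of the language, from smallest to largest, set $W(T)=1+\lambda\sum_{U\subsetneq T}W(U)$, where $U$ ranges over theories.
3. Return a theory $T$ with probability proportional to $W(T)\,e^{\epsilon\,\mathrm{cov}(T)}$.
---

The number of arithmetic operations is polynomial in $m$, $|\mathcal L_2|$ and the number of theories.

**Theorem 6.** *Algorithm 1 is $\epsilon$-differentially private. Let $A=\ln N+h\ln(1+3/\eta)+\ln(12/\eta)$. The algorithm is $(m,t,\eta)$-approximate whenever*
$$\epsilon(t+1)\ge A\quad\text{and}\quad\epsilon m\ge2(A+\ln s).$$

*Proof.* Privacy follows from Theorem 1.

Unrolling step 2 shows that $W(T)$ is the sum of $\lambda^j$ over all decreasing chains of theories that start at $T$, where $j$ is the number of steps. By Lemma 1, every row $x$ has $W(x)\le\hat W:=N(1+\lambda)^h$. Step 2 then gives $\sum_{T\subseteq x}W(T)\le2\hat W$. Summing over the rows of the language, and then over the rows of $D$, yields
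$$\sum_TW(T)\le2s\hat W,\qquad\sum_TW(T)\,\mathrm{cov}(T)\le2m\hat W.\tag{2}$$

Let $Z$ be the normalizing sum in step 3. The candidate $\mathrm{Th}(D)$ shows that $Z\ge e^{\epsilon m}$. When $\mathrm{cov}(T)\ge1$, let $T^*$ be the theory of the rows of $D$ that contain $T$. Then $T\subseteq T^*$ and $\mathrm{cov}(T^*)=\mathrm{cov}(T)$. We bound three events, using $e^A=12\hat W/\eta$.

1. *$\mathrm{cov}(T)\ge1$ and $T\ne T^*$.* Grouping by $U=T^*$, the probability is at most
$$Z^{-1}\sum_Ue^{\epsilon\,\mathrm{cov}(U)}\sum_{T\subsetneq U}W(T)\le1/\lambda=\eta/3.$$
2. *$\mathrm{cov}(T)<m/2$.* By (2), the probability is at most $2s\hat We^{-\epsilon m/2}\le\eta/6$.
3. *$m/2\le\mathrm{cov}(T)\le m-t-1$.* By (2), these theories have total weight at most $4\hat W$. The probability is at most $4\hat We^{-\epsilon(t+1)}\le\eta/3$.

Outside these events, $T=T^*$ is the theory of at least $m-t$ rows. ∎

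For $\eta\le1/3$ we have $A\le\ln N+6h\ln(1/\eta)$. Since $t+1\le m$, Theorem 2(a) follows.

### 5.2 How Much Data Is Needed

Let $C$ be the number of nonempty chains of theories under inclusion.

**Corollary 1.** *Let $\epsilon\le1$, $\eta=1/3$, $0<\delta<1$ and $t=\lfloor(1-\delta)m\rfloor$. An $\epsilon$-differentially private $(m,t,\eta)$-approximate algorithm requires $m=\Omega\big(\ln C/(\epsilon H_h)\big)$. One exists for all $m$ above a threshold of order $\ln C/(\epsilon(1-\delta))$.*

*Proof.* Lemmas 1 and 2 give $\max(s,N)\le C\le s\,2^{h+1}N\le2sN^2$. Apply Theorem 2, using $h\le\log_2N$ and $(1-\delta)m\le t+1\le m$. ∎

The lower bound does not depend on $\delta$. Thus, up to a factor $O(H_h)$, releasing the theory of *any* nonempty part of the database takes as much data as releasing the theory of 99% of it.

Also, $C$ and $h$ depend only on the partial order of theories. This order does not change if each individual may contribute an arbitrary nonempty set of interpretations. Protecting such individuals therefore requires at most $O(H_h)$ times as many of them.

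## 6 Examples

### 6.1 Both Bounds Are Sharp

We construct languages $\mathcal L(k,r,B)$ by stacking $r$ copies of a block. Fix $k,r\ge1$, and let $B$ be a large multiple of $(k+1)!\ln2$. Asymptotic notation in this subsection refers to $B\to\infty$ with the other parameters fixed.

**The block.** Take finite fields $K_1,\dots,K_k$ with
$$\ln|K_l|=\frac Bl-\frac B{l+1}\quad(l<k),\qquad\ln|K_k|=\frac Bk.$$
Fix distinct points $\alpha_{l,1},\dots,\alpha_{l,k}$ in each $K_l$. A *vertex* is a position $i\in\{1,\dots,k\}$ together with a value in $K_1\times\dots\times K_k$.

Choose for each $l$ a polynomial $p_l$ over $K_l$ of degree less than $l$. The $k$ vertices $\big(i,(p_l(\alpha_{l,i}))_l\big)$ form a *facet*. A *face* is a subset of a facet. Interpolation gives two facts.

- There are $\prod_l|K_l|^l=e^{BH_k}$ facets.
- A face with $j<k$ vertices determines $p_1,\dots,p_j$, and leaves the other polynomials free at any one new position. So it has exactly $\prod_{l>j}|K_l|=e^{B/(j+1)}$ extensions at each unused position.

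The rows of the block are its $ke^B$ vertices, and its clauses are the faces. A face is true in a vertex iff it contains that vertex. The theory of a set $Y$ of vertices determines $Y$ if $Y$ is a face, and is empty otherwise. A node is thus an ordered face, possibly followed by the empty theory. Hence each search tree of the block has depth at most $k$ and at most $2(k+1)!\,e^{BH_k}$ nodes.

**The stack.** The rows of $\mathcal L(k,r,B)$ are the pairs $(a,v)$ of a *grade* $a\in\{1,\dots,r\}$ and a vertex $v$, together with a row $o$ that satisfies every clause. The clauses are the pairs $(a,\sigma)$ of a grade and a face. The clause $(a,\sigma)$ is true in $(a',v)$ iff $a'<a$, or $a'=a$ and $v\in\sigma$.

Suppose the highest grade in a database is $a$. Its theory then contains all clauses of higher grade and none of lower grade. At grade $a$, it is the block theory of the rows of grade $a$. A path from $o$ therefore passes through blocks in increasing order of grade, and every other search tree embeds in the tree of $o$. It follows that
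$$h=r(k+1),\qquad\ln N=rBH_k+O(1).$$

**Theorem 7.** *Fix $0<\epsilon\le1$, and consider $\epsilon$-differentially private $(m,t,1/3)$-approximate algorithms for $\mathcal L(k,r,B)$.*

*(i) If $k=1$, every such algorithm has $\epsilon(t+1)\ge(1-o(1))\ln N$.*

*(ii) For every $k$, there is a $t$ with $\epsilon(t+1)\le(1+o(1))(r+2H_k+5)B$ for which such an algorithm exists for all $m>t$.*

Part (i) matches Theorem 6. In part (ii), take $r=\lceil H_k^2\rceil$ and let $k$ grow after $B$. Then $H_h/H_k\to1$, and the bound becomes $(1+o(1))(\ln N)/H_h$. This matches Theorem 3.

*Proof.* (i) The tree of $o$ has $N_r\ge e^{rB}$ and $N_{r-1}\le(re^B+1)^{r-1}$. Lemma 3 at depth $r$ gives $\epsilon\lceil(t+1)/r\rceil\ge B-O(1)$. Hence $\epsilon(t+1)\ge rB-O(1)$.

(ii) Fix an arbitrarily small $\gamma\in(0,1/2)$. Put $\epsilon'=(1-\gamma)\epsilon$, $u=B/\epsilon'$ and
$$t=\big\lfloor\big(r(1+4\gamma)+2H_k+5\big)u\big\rfloor.$$

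*Choosing a grade.* Count the rows of each grade with the geometric mechanism [5], at total privacy cost $\gamma\epsilon$. With probability $1-o(1)$ all errors are at most $\gamma u$. The utility analysis assumes this event.

Let $a$ be the highest grade whose noisy count is at least $(1+3\gamma)u$. Disregard the higher grades, which hold at most $r(1+4\gamma)u$ rows. If there is no such $a$, then at most $t$ rows differ from $o$, and we return the theory of $o$.

Otherwise grade $a$ has $\nu\ge(1+2\gamma)u$ rows. It suffices to find, at privacy cost $\epsilon'$, the block theory of a nonempty subset of them that omits at most $(2H_k+5)u$ rows.

*Many rows.* Suppose the noisy count is at least $(2H_k+4)u$, so that $\nu\ge(2H_k+3)u$. Run Algorithm 1 on the block with parameters $\epsilon'$ and $1/4$. Here $A\le BH_k+O(1)$ and $\ln s=B+O(1)$. For large $B$, Theorem 6 applies with $\lfloor(H_k+1)u\rfloor$ omitted rows.

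*Few rows.* Otherwise $\nu\le(2H_k+5)u$, and any nonempty subset will do. Write $\nu(Y)$ for the number of rows of grade $a$ whose vertex lies in $Y$. Apply Theorem 1, with parameter $\epsilon'$ and unit weights, to the vertices and one extra candidate $*$. With $\tau$ ranging over facets, the scores are
$$q(*)=\min_\tau\big(\nu-\nu(\tau)\big),\qquad q(v)=\max_{\tau\ni v}\ \min_{Y\subseteq\tau\setminus\{v\}}\left(\nu(\tau\setminus Y)-\frac u{|Y|+1}\right).$$
Adding a row raises each score by an amount in $[0,1]$.

If $v$ is selected, use the block theory of $v$. This is correct when $v$ occurs at grade $a$. If $*$ is selected, use the empty block theory. This is correct when $q(*)>0$.

Some candidate has score at least $\gamma u/k$. Indeed, if $q(*)<\gamma u$, then some facet $\tau$ has $\nu(\tau)\ge(1+\gamma)u$. Let $v$ be its most frequent vertex. For every $Y\subseteq\tau\setminus\{v\}$ we have $\nu(Y)\le|Y|\,\nu(\tau\setminus Y)$. Hence $\nu(\tau\setminus Y)\ge(1+\gamma)u/(|Y|+1)$, and so $q(v)\ge\gamma u/k$. The normalizing sum is therefore at least $e^{\gamma B/k}$.

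Now suppose $v$ does not occur. Let $\tau$ attain the maximum in $q(v)$, and let $Y$ be the set of vertices of $\tau$ that do occur. Then $e^{\epsilon'q(v)}\le e^{-B/(|Y|+1)}$. There are at most $(\nu+1)^k$ possible sets $Y$, and each extends to a larger face by at most $ke^{B/(|Y|+1)}$ vertices $v$. So the incorrect candidates, including $*$ when $q(*)=0$, contribute at most $1+k(\nu+1)^k$ to the sum. This is polynomial in $B$, so they are selected with probability $o(1)$.

The total privacy cost is $\gamma\epsilon+\epsilon'=\epsilon$, and the failure probability is at most $1/4+o(1)$. ∎

The case $k=1$ has a simple reading. A typical clause says "no grade exceeds $a$, and everyone with grade $a$ has value $v$." This language has $h=2r$ and $\ln M=B+O(1)$, and it forces about $rB/\epsilon$ rows to be disregarded.

Now keep only two values in each of the grades $2,\dots,r$. We still have $h=2r$ and $\ln M=B+O(1)$, but $\ln N$ drops to $B+O(1)$. By Theorem 6, disregarding about $B/\epsilon$ rows suffices in a large database. The two costs differ by a factor of $h/2$, which neither the depth nor $\ln M$ detects.

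### 6.2 Least General Generalizations

Let the rows be the ground atoms $p(c_1,\dots,c_n)$ over $b$ constants, where $n,b\ge2$. Let the clauses have body $p(X_1,\dots,X_n)$ and head $X_i=X_j$ with $i<j$, or head $X_i=c$. The theory of a database then describes exactly its least general generalization in the sense of Plotkin [6].

**Theorem 8.** *Let $\eta=1/3$, $m\ge2(t+n)$ and*
$$\epsilon_0=\frac{n\ln b}m+\frac{n\ln n}{t+1}.$$
*For this language, privacy parameter $O(\epsilon_0)$ is achievable, and every achievable $\epsilon\le1$ is $\Omega(\epsilon_0)$.*

*Proof.* We have $s=b^n$. A proper generalization of a function-free atom has more distinct variables, so $h\le n$.

A seed $x$ satisfies at most $n(n+1)/2$ clauses. Every node of its tree lies in a maximal chain of theories contained in $x$. Such a chain starts at the smallest theory, and has at most $h$ steps by Lemma 1. A step from $T$ up to $T'$ is determined by $T$ and any one clause of $T'\setminus T$, because $T'$ is the smallest theory containing both. Each maximal chain contains at most $2^h$ nodes. Hence $N\le(n(n+1))^n$.

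Take the seed $p(c,\dots,c)$ and any partition of the positions. For each part, add the row that has a second constant $c'$ on that part and $c$ elsewhere. The resulting theory consists of the equalities within parts. So $M$ is at least the number of partitions of $n$ elements, and $\ln M=\Omega(n\ln n)$. The claim now follows from the three parts of Theorem 2. ∎

Thus the number of constants affects how large the database must be. Once the database is large enough, it does not affect how many rows must be disregarded.

## 7 Related Work

The closest work is [1], which supplies the utility model, the lower bound for conjunctions, and the informal criterion. Its tree is the top-down clause search of Aleph. Ours is a tree of whole theories, which is the object that the utility model constrains. We know of no earlier characterization of this task for general languages.

Releasing a linear span is an instance of the same task. It has been studied under *approximate* differential privacy by Kaplan et al. [7], and by Moran and Yan [8], who obtain linear dependence on the dimension. Their structural exponential mechanism adds a rank bonus to coverage, and maps a subspace to the span of the data inside it. The first event in our proof of Theorem 6 uses the same kind of map. They sample from data-dependent candidates, which pure privacy does not allow. Wang and Ye [9] use closures of large subsets for approximately private language generation. For real-valued functions, the mechanisms of [10] and [11] return a value between values attained on large subsets.

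Purely private PAC learning needs a number of examples at most logarithmic in the number of hypotheses [12]. Its cost is characterized by the representation dimension [13], and also by the growth of neighborhoods of samples [14]. Lemma 3 is a neighbor count in a similar spirit. Section 6.1 shows that the present task can exceed the bound of [12] by an arbitrarily large factor, so these characterizations do not apply to it.

Several of our tools are standard. Packing arguments appear in [15], and the exchange in Theorem 4 is of Assouad type [16]. Labeling a step of a chain by its least generator comes from lattice combinatorics [17]. Choosing representative minimal generators is familiar from closed itemset mining [18]. The use of conditional probabilities in Theorem 5 is a pointwise form of the argument for Shearer's inequality [19]. The block in Section 6.1 combines Shamir's secret sharing schemes [20] with all thresholds from $1$ to $k$.

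## 8 Conclusion

We have determined the trade-off between privacy and utility in the model of [1] for every finite language and $\epsilon\le1$, up to a factor logarithmic in the depth of the search tree. No bound stated in terms of the size and depth of the tree can remove that factor. The tree must be short because $N\ge2^h$, and it must be narrow in the sense of having few paths.

Three questions remain open. A finer parameter of the language might determine the cost up to a constant. Algorithm 1 enumerates all theories, and we do not know when its guarantee can be achieved in time polynomial in $m$ and $|\mathcal L_2|$. Finally, we do not know which parameter plays the role of $N$ under approximate differential privacy.
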